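# An Optimal Temporal Graph Kernel for Classifying Dissemination Processes from Few Reported Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal graph kernels can tell dissemination processes apart even when many infections go unreported, but the evidence for this is experimental. We determine how many reports are needed to recover the infection probability of a susceptible-infected process from one outbreak on an arbitrary temporal graph. We introduce a kernel with three features, computed in linear time from one family of temporal walks. Suppose that a constant fraction of the $n$ cases arise at contacts during which neither person meets anybody else. Then $O(\sqrt n)$ randomly reported cases suffice, whatever the graph and the seeds. The error probability decays exponentially, and a matching lower bound holds for every classifier. For directed temporal graphs, the number of reports needed is $\Theta(n^{2/3})$. The condition on simultaneous contacts cannot be dropped.

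**Keywords:** Temporal graphs, Kernels, Incomplete information, Minimax bounds

## 1 Introduction

Diseases, rumors and malware spread along contacts that take place at specific times. Oettershagen, Kriege, Morris and Mutzel [15] proposed to recognize such processes by supervised classification of labeled temporal graphs. The harder of their two tasks is to separate *susceptible-infected (SI)* processes with infection probabilities $0.2$ and $0.8$. Since most infections are never recorded in practice, they also asked how incomplete knowledge affects the accuracy, and they tested this by erasing up to $80\%$ of the infections. Their experiments leave open how much may be missing, on which graphs, and which features make the best use of the rest.

To see the difficulty, suppose that person A is reported ill and later meets person B, who is never reported. The contact may have failed, it may have caused an unreported infection, or B may have been infected already. Contacts of the last kind say nothing about the infection probability, and they can outnumber the others by any factor. Moreover, the persons who drive the outbreak may all be unreported.

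We show that neither obstacle matters on undirected temporal graphs. The key is a family of temporal walks along which the uninformative contacts cancel exactly.

### 1.1 Contributions

Let each case be reported independently with probability $\rho$. Call a temporal edge *solitary* if no other edge with the same time stamp shares an endpoint with it. If an outbreak has $M$ cases, of which $N$ are infected via solitary edges, its *effective size* is $N^2/M$. For an SI process with one seed and distinct time stamps, this is at least $M-2$.

1. We introduce the *swap walk kernel*. On every undirected temporal graph, its three features determine the infection probability of an outbreak of effective size at least $k$ up to $\pm\varepsilon$, with failure probability $O(\exp(-c\,\varepsilon^2\rho^2k))$ (Theorem 1). Hence one linear classifier works for all temporal graphs (Corollary 1).
2. No method improves this exponent by more than a constant factor. The lower bound holds for a single seed and covers the probabilities $0.2$ and $0.8$ (Theorem 2). Infections at simultaneous contacts cannot be counted toward $N$ (Proposition 3).
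3. For directed temporal graphs, the optimal exponent is $\varepsilon^2\rho^3k$ (Theorems 3 and 4).

Table 1 summarizes the consequences.

| Contacts causing the infections | Error in the infection probability | Reports needed |
|---|---|---|
| Solitary, undirected | $\Theta\big(1/(\rho\sqrt n)\big)$ | $\Theta(n^{1/2})$ |
| Solitary, directed | $\Theta\big(1/(\rho^{3/2}\sqrt n)\big)$ | $\Theta(n^{2/3})$ |
| Two at a time | $\Theta(1)$ | $\Omega(n)$ |

*Table 1: Worst-case bounds for outbreaks with $n$ cases, at constant confidence. The second column refers to small $\rho$ and large $n$, and the third to a fixed small error.*

### 1.2 Related Work

The kernels of [15] apply random walk and Weisfeiler–Leman kernels to static encodings of a temporal graph. They were followed by neural variants [14] and the temporal graphlet kernel [13]. The probabilistic guarantees in [13, 15] compare a sampled kernel with the exact one and do not bound the classification error. Heeg et al. [7] study which temporal graphs message passing can distinguish.

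Milling et al. [12] and Meirom et al. [11] separate epidemics from random illness using few reports. They consider static graphs under conditions on the growth of neighborhoods or on the interior of the infected set. He et al. [6] learn influence functions, and Wilinski and Lokhov [17] learn transmission probabilities, from many incomplete cascades. Asaduzzaman [1] discusses partially observed epidemics on dynamic networks through conditions on the Fisher information. Klusowski and Wu [10] give minimax rates for counting motifs under vertex sampling, in terms of the maximum degree. We are not aware of earlier finite-sample bounds for the infection probability of one under-reported outbreak on an arbitrary temporal graph.

We use several known ideas. Our walks come from the pedestrian proof of the Graham–Kleitman theorem on increasing trails [5], which is due to Friedgut and appears in [18]; see also [3]. The cancellation in (3) below is familiar from the symmetric exclusion process [9]. Martingale estimating equations are classical in epidemiology [2]. Coloring a dependency graph to obtain concentration follows Janson [8], and our lower bounds match low-order marginals, as in [10].

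## 2 Preliminaries

A *temporal graph* $\mathbf G=(V,\mathbf E)$ has a finite set of edges $(\{u,v\},t)$ with $u\ne v$ and time stamps $t\in\{1,2,\dots\}$. An *outbreak* assigns to each vertex an infection time $T(v)\in\{0,1,\dots\}\cup\{\infty\}$. The vertex $v$ is infected *before step $t$* if $T(v)<t$. It is a *case* if $T(v)<\infty$, and a *seed* if $T(v)=0$.

### 2.1 Dissemination and Reporting

In the SI process with parameter $p$, each edge with time stamp $t$ that has exactly one endpoint infected before step $t$ infects the other endpoint independently with probability $p$. Our lower bounds use this process. The upper bounds need only the following weaker assumption.

Every solitary edge $e$ carries a coin $\xi_e$. Conditionally on the history before step $t$, the coins of step $t$ are independent Bernoulli$(p)$ variables. A solitary edge is an *exposure* if exactly one endpoint is infected before its step. An endpoint of a solitary edge $e$ becomes infected in that step if and only if it is the uninfected endpoint of an exposure and $\xi_e=1$. Such a case is a *transmission*, and the other endpoint is its *infector*.

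The seeds are arbitrary, and a vertex without a solitary edge in step $t$ may become infected in that step by any mechanism. This allows for infections from outside the graph and for arbitrary dynamics in group meetings. The observation may end at a step $\tau$ that depends on the outbreak. Later edges and later infections are then discarded.

Let $\mathcal C$ be the set of cases and $\mathcal T\subseteq\mathcal C$ the set of transmissions. We put $M=|\mathcal C|$ and $N=|\mathcal T|$, and we read $N^2/M$ as $0$ if $M=0$.

Each vertex has a *mark* $R_v$. The marks are independent Bernoulli$(\rho)$ variables with $0<\rho\le1$, and they are independent of everything above. A case $v$ is *reported* if $R_v=1$. The input consists of $\mathbf G$ and the labels
$$
Y(v)=\begin{cases}T(v)&\text{if }R_v=1,\\ \infty&\text{otherwise.}\end{cases}
$$
As in [15], an unreported case looks like a healthy vertex.

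### 2.2 Probabilistic Tools

Besides the Chernoff bounds, we use the following standard inequality.

**Lemma 1.** *Let $(\mathcal F_i)$ be a filtration. Let $\zeta_i$ be $\mathcal F_i$-measurable and Bernoulli$(q)$ conditionally on $\mathcal F_{i-1}$, and let $s_i\in\{-1,0,1\}$ be $\mathcal F_{i-1}$-measurable. For $0<\lambda\le1$ and $L>0$, with probability at least $1-2e^{-L}$, all $j$ satisfy*
$$
\Big|\sum_{i\le j}s_i(\zeta_i-q)\Big|\le\lambda q\sum_{i\le j}|s_i|+\frac L\lambda .
$$

*Proof.* We have $e^y\le1+y+y^2$ for $|y|\le1$. Hence the two processes
$$
\exp\Big(\pm\lambda\sum_{i\le j}s_i(\zeta_i-q)-\lambda^2q\sum_{i\le j}|s_i|\Big)
$$
are nonnegative supermartingales starting at $1$. By Ville's maximal inequality, each reaches $e^L$ with probability at most $e^{-L}$. ∎

For the lower bounds, consider two distributions $P_0,P_1$ with Kullback–Leibler divergence at most $y$. By the inequalities of Pinsker and of Bretagnolle and Huber [16, Section 2.4], the two error probabilities of any test between them sum to at least
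$$
\psi(y)=\max\big\{1-\sqrt{y/2},\ \tfrac12e^{-y}\big\}. \tag{1}
$$
We also use the bound [16, Section 2.4]
$$
\mathrm{KL}(P_0\|P_1)\le\sum_\omega\frac{(P_0(\omega)-P_1(\omega))^2}{P_1(\omega)}. \tag{2}
$$

## 3 The Swap Walk Kernel

Suppose that a walk crosses a solitary edge from $u$ to $v$, and let $I_u,I_v\in\{0,1\}$ indicate infection before this step. Count $+1$ for an infection in the direction of the walk and $-1$ for an infection against it. The conditional expectation of this count is
$$
p\,I_u(1-I_v)-p\,I_v(1-I_u)=p\,(I_u-I_v). \tag{3}
$$
The product $I_uI_v$, which is hard to estimate from few reports, cancels. What remains telescopes along the walk. We therefore need walks that start at reported cases, do not pile up on the same vertices, and often return to the boundary of the outbreak.

### 3.1 Swap Walks and Features

**Definition 1 (Swap walks).** Place one *walker* on each vertex. In step $t$, the two walkers at the ends of each solitary edge with time stamp $t$ exchange places, and all other walkers wait.

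The *carrier* of a case $v$ is the walker on $v$ after step $T(v)$. For a seed, this is its initial walker. The *returner* of a transmission $v$ is the walker that moves from $v$ to its infector in step $T(v)$. The carrier and the returner *witness* $v$. A walker is *active* in step $t$ if it has witnessed a reported case before step $t$.

There is always exactly one walker on each vertex. A walker witnesses at most one case per step, and directly afterwards it stands on an infected vertex. We define three indicators:

- For $v\in\mathcal C$, let $a_v=1$ if the carrier of $v$ is active in step $T(v)$.
- For $v\in\mathcal T$, let $b_v=1$ if the returner of $v$ is active in step $T(v)$.
- For $v\in V$, let $g_v=1$ if the walker that ends on $v$ has witnessed a reported case other than $v$.

**Definition 2 (Swap walk kernel).** The feature vector $\phi(\mathbf G,Y)\in\mathbb Z^3$ has the components
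$$
\phi_1=\sum_{v\in\mathcal T}R_v(a_v-b_v),\qquad
\phi_2=\sum_{v\in\mathcal C}R_v(a_v-g_v),\qquad
\phi_3=\sum_{v\in V}g_v .
$$
The *swap walk kernel* of two labeled temporal graphs is the inner product of their feature vectors.

The features are invariant under isomorphism and involve no parameters. Algorithm 1 computes them from the input alone. If edges and reports are sorted by time, it takes time $O(|V|+|\mathbf E|)$.

**Algorithm 1**

```
Input:  A temporal graph and the reported cases with their times.
Output: The feature vector (φ1, φ2, φ3).

φ1, φ2, φ3 ← 0; put a walker with an empty list on each vertex
for each time t occurring in the input, in increasing order:
    swap the walkers on each solitary edge with time stamp t
    for each reported case v with time t:
        c ← walker on v;  a ← [list of c is nonempty]
        φ2 ← φ2 + a;  append v to the list of c
        if there is a solitary edge ({u,v}, t):
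            r ← walker on u;  b ← [list of r is nonempty]
            φ1 ← φ1 + a − b;  append v to the list of r
for each vertex v:
    if the walker on v lists a vertex other than v:
        φ3 ← φ3 + 1;  φ2 ← φ2 − [v is reported]
```

We estimate the infection probability by
$$
\widehat p=\frac{\phi_1}{\phi_2+\rho\phi_3}.
$$
To analyze this ratio, we introduce the unobserved quantities
$$
X=\sum_{v\in\mathcal T}(a_v-b_v),\qquad D=\sum_{v\in\mathcal C}a_v+\sum_{v\notin\mathcal C}g_v .
$$
Definition 2 gives
$$
\phi_1-\rho X=\sum_{v\in\mathcal T}(R_v-\rho)(a_v-b_v), \tag{4}
$$
$$
\phi_2+\rho\phi_3-\rho D=\sum_{v\in\mathcal C}(R_v-\rho)a_v-\sum_{v\in\mathcal C}(R_v-\rho)g_v. \tag{5}
$$
Each of these sums has at most one term per case, regardless of the number of contacts. The next two propositions are deterministic. The first will imply $X\approx pD$, and the second that $D$ is large.

### 3.2 A Conservation Law

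On an exposure $e$, one walker leaves the infected endpoint and the other enters it. Let
$$
\sigma_e=[\text{the leaving walker is active}]-[\text{the entering walker is active}].
$$
For all other solitary edges, let $\sigma_e=0$. Note that $\sigma_e$ is determined by the marks and the history before the step of $e$.

**Proposition 1.** *We have $X=\sum_e\sigma_e\xi_e$ and $D=\sum_e\sigma_e$, where the sums range over the solitary edges.*

*Proof.* If an exposure $e$ infects $v$, then the leaving walker is the carrier of $v$ and the entering walker is its returner. Thus $\sigma_e=a_v-b_v$, which proves the first identity.

Let $H_t$ be the number of walkers that, after step $t$, stand on an uninfected vertex and have witnessed a reported case. Then $H_0=0$, and the final value is $\sum_{v\notin\mathcal C}g_v$. A walker that has just witnessed a case stands on an infected vertex, so new activations add nothing to $H_t$. A swap between two infected or two uninfected vertices has no effect either. Three kinds of change remain:

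- An exposure $e$ with $\xi_e=0$ changes $H_t$ by $\sigma_e$.
- An exposure $e$ that infects $v$ changes $H_t$ by $-b_v=\sigma_e-a_v$.
- Any other infection of a vertex $v$ happens while its carrier waits on $v$, and it changes $H_t$ by $-a_v$.

Seeds have $a_v=0$. Summing the changes yields $\sum_{v\notin\mathcal C}g_v=\sum_e\sigma_e-\sum_{v\in\mathcal C}a_v$. ∎

### 3.3 Returning to the Boundary

A single walk may stay among infected vertices forever. However, there is room for only $M$ walkers on these vertices, while $M+N$ walk segments start at cases. We write $X^*$, $D^*$, $b_v^*$ and $\sigma_e^*$ for the values obtained by setting all marks to $1$. They depend only on the outbreak.

**Proposition 2.** *There is a set $S\subseteq\mathcal C$, determined by the graph and the outbreak, such that*
$$
|S|\ge\frac{N+X^*}{4}\qquad\text{and}\qquad D\ge\sum_{v\in S}R_v .
$$

*Proof.* Whenever a walker witnesses a case, it starts a *leg*. The leg lasts until the walker witnesses its next case or the observation ends. There are $M+N$ legs, and each ends in one of four ways:

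1. The walker is the carrier of a case.
2. The observation ends with the walker on an uninfected vertex.
3. The walker is the returner of a transmission.
4. The observation ends with the walker on an infected vertex.

Call the legs of the first two types *good*. There are exactly $D^*$ good legs and $B^*=\sum_{v\in\mathcal T}b_v^*$ legs of the third type. Since each vertex holds one walker, at most $M$ legs are of the fourth type. Hence $N\le D^*+B^*$. The definitions also give $X^*\le D^*-B^*$. Adding the two inequalities yields $D^*\ge(N+X^*)/2$.

Let $S$ be the set of cases at which a good leg starts. At most two legs start at each case, so $|S|\ge D^*/2$. A good leg that starts at a reported case ends either at a case $v$ with $a_v=1$ or on a vertex $v\notin\mathcal C$ with $g_v=1$. Distinct legs account for distinct terms of $D$, which proves the second claim. ∎

## 4 Guarantees under Incomplete Information

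We call a ratio estimate *$\varepsilon$-accurate* if its denominator is positive and it differs from $p$ by less than $\varepsilon$. Throughout, $c=500^{-2}$. We have not optimized this constant.

**Theorem 1.** *For every temporal graph, every process as in Section 2.1, and all $0<\varepsilon\le1$ and $k>0$,*
$$
\Pr\big[N^2/M\ge k\ \text{ and }\ \widehat p\text{ is not }\varepsilon\text{-accurate}\big]\le22\exp(-c\,\varepsilon^2\rho^2k).
$$

*Proof.* Put $\eta=\varepsilon/500$ and $L=\eta^2\rho^2k$. We work on the event $N^2/M\ge k$, on which
$$
L\le\eta^2\rho^2N^2/M\le\eta^2\rho^2N. \tag{6}
$$
In four steps we exclude events of total probability at most $22e^{-L}$.

*Step 1: The coins.* Reveal all marks at the start, and then reveal the process in chronological order. Lemma 1 holds for all prefixes of the sequence of coins, so a random end of the observation causes no difficulty.

Let $K$ be the number of exposures. Applied to the indicators of the exposures with $\lambda=1/2$, the lemma gives $N\ge pK/2-2L$. Hence $pK\le3N$ by (6). Next we apply it to the coefficients $\sigma_e$ and to the coefficients $\sigma_e^*$, both with $\lambda=\eta\rho$. These coefficients vanish outside the exposures. By Proposition 1 and (6),
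$$
|X-pD|\le4\eta\rho N,\qquad|X^*-pD^*|\le4\eta\rho N. \tag{7}
$$
In particular, $X^*\ge-N/2$. This step excludes probability at most $6e^{-L}$.

For the remaining steps, condition on an outbreak, including its end time, with $N^2/M\ge k$ and $X^*\ge-N/2$. We do not condition on any event involving the marks, so they remain independent Bernoulli$(\rho)$ variables.

*Step 2: The size of $D$.* The set $S$ of Proposition 2 is now fixed, and $|S|\ge N/8$. By the Chernoff bound,
$$
D\ge\rho N/16 \tag{8}
$$
except with probability $e^{-\rho N/64}\le e^{-L}$. From (6), (7) and (8) we obtain
$$
L/\eta\le16\eta\rho D,\qquad|X-pD|\le64\eta D. \tag{9}
$$
Consequently,
$$
\sum_{v\in\mathcal T}|a_v-b_v|\le2\sum_{v\in\mathcal T}a_v-X\le2D+64\eta D\le3D .
$$

*Step 3: Reports along the walks.* Reveal the marks of the cases in the order of their infection times. The values $a_v$ and $b_v$ depend only on marks of strictly earlier cases. Two applications of Lemma 1 with $q=\rho$ and $\lambda=\eta$, together with Step 2, give
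$$
\Big|\sum_{v\in\mathcal T}(R_v-\rho)(a_v-b_v)\Big|\le19\eta\rho D,\qquad
\Big|\sum_{v\in\mathcal C}(R_v-\rho)a_v\Big|\le17\eta\rho D. \tag{10}
$$
This excludes probability at most $4e^{-L}$.

*Step 4: Reports at the ends of the walks.* The value $g_v$ may depend on marks of later cases, so we argue differently. Form an auxiliary graph on $\mathcal C$ by joining each case $w$ to every case $v\ne w$ on which a witness of $w$ ends. Each $w$ gives rise to at most two edges. Thus every subgraph has average degree at most four, and there is a proper coloring with five colors. Fix such a coloring, depending only on the outbreak.

For $v$ in a color class $P$, the value $g_v$ is determined by the marks outside $P$. Condition on these marks and apply Lemma 1 to the marks in $P$ with $\lambda=\eta N/M$. Summing over the five classes shows that, except with probability $10e^{-L}$,
$$
\Big|\sum_{v\in\mathcal C}(R_v-\rho)g_v\Big|\le\frac{\eta N}{M}\rho\phi_3+\frac{5LM}{\eta N}.
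$$
Except with probability $e^{-\rho M/3}\le e^{-L}$, at most $2\rho M$ cases are reported. Each has at most two witnesses, so $\phi_3\le4\rho M$. By (6) and (8),
$$
\Big|\sum_{v\in\mathcal C}(R_v-\rho)g_v\Big|\le9\eta\rho^2N\le144\eta\rho D. \tag{11}
$$

Finally, inserting (9), (10) and (11) into (4) and (5) yields
$$
|\phi_1-p\rho D|\le83\eta\rho D,\qquad|\phi_2+\rho\phi_3-\rho D|\le161\eta\rho D .
$$
Since $D>0$, the denominator of $\widehat p$ is positive, and
$$
|\widehat p-p|\le\frac{244\eta}{1-161\eta}<\varepsilon .
$$
The excluded events have total probability at most $(6+1+4+11)e^{-L}$. ∎

Suppose that there are $\Theta(n)$ cases and that a constant fraction of them are transmissions. Then an expected number of $O(\varepsilon^{-1}\sqrt{n\log(2/\delta)})$ reports gives accuracy $\varepsilon$ with failure probability $\delta$. The bound does not depend on the number of vertices, the number of contacts, the degrees or the waiting times.

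For supervised classification, even $\rho$ need not be known.

**Corollary 1.** *Let $p_0<p_1$. Consider any distribution over temporal graphs and processes with a common reporting probability $\rho$, in which class $0$ has $p\le p_0$ and class $1$ has $p\ge p_1$. There is a homogeneous linear classifier in the feature space of the swap walk kernel whose error is, for every $k>0$, at most*
$$
\delta=\Pr[N^2/M<k]+22\exp\big(-c\,(p_1-p_0)^2\rho^2k/4\big).
$$
*Empirical risk minimization over homogeneous linear classifiers, on $m$ independent training graphs, has expected error at most $\delta+O(m^{-1/2})$.*

*Proof.* Let $\theta=(p_0+p_1)/2$, and answer $1$ if $\phi_1-\theta\phi_2-\theta\rho\phi_3>0$. The answer is correct whenever $\widehat p$ is $(p_1-p_0)/2$-accurate, so Theorem 1 gives the first claim. Homogeneous halfspaces in $\mathbb R^3$ have VC dimension three. The second claim follows from the $O(\sqrt{d/m})$ bound on the expected excess risk for classes of VC dimension $d$; see [4]. ∎

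The classifier is homogeneous, so the corollary also holds for the normalized kernel. Some information about $\rho$ is necessary. On a star with one contact per leaf whose center is an unreported seed, the distribution of the labels depends only on the product $p\rho$.

## 5 Lower Bounds

The following bounds hold for all classifiers, including those that know $\rho$ and have unlimited running time and training data.

### 5.1 The Exponent Is Optimal

**Theorem 2.** *Let $0<p_0<p_1<1$ and $\varepsilon=p_1-p_0$, and assume that $x=\max_jp_j(1-p_j)$ is smaller than $p_0$. For every integer $\ell\ge1$, there are a temporal graph and distributions $\pi_0,\pi_1$ of a single seed with the following properties.*

1. *In the SI process with parameter $p_j$ and a seed drawn from $\pi_j$, we have $M\le2\ell+1$ and $N\sim\mathrm{Bin}(\ell,xp_0)$.*
2. *For $\rho\le1/2$, the two error probabilities of any classifier for these processes sum to at least*
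$$
(1-\rho)\,\psi\Big(\frac{2\varepsilon^2\rho^2\ell}{p_0-x}\Big).
$$

The assumption is equivalent to $p_1-p_0<p_1^2$. It holds for all $p_1$ sufficiently close to a given $p_0$, and for $(p_0,p_1)=(0.2,0.8)$.

*Proof.* Take $\ell$ disjoint pairs $\{u_i,v_i\}$, each joined by an edge at time $2$. For every subset $A$ of these $2\ell$ vertices, add a vertex $z_A$ that is joined to all members of $A$ at time $1$. Exactly the edges at time $2$ are solitary. Put
$$
\mu=\frac{p_0}{2},\qquad\gamma_j=\mu\Big(1-\frac{x}{p_j}\Big),\qquad\alpha_j=\frac{\gamma_j}{p_j^2},\qquad\beta_j=\frac{\mu}{p_j}-\alpha_j .
$$
From $p_j(1-p_j)\le x<p_j$ we get $\alpha_j,\beta_j\ge0$. Moreover, $\alpha_j+2\beta_j\le2\mu/p_j\le1$.

Under $\pi_j$, the seed is $z_A$ for a random set $A$ chosen independently on each pair. The set contains both vertices with probability $\alpha_j$, only $u_i$ with probability $\beta_j$, and only $v_i$ with probability $\beta_j$.

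No other vertex $z_B$ is ever infected, and the pairs evolve independently. Each vertex of a pair is infected in step $1$ with probability $p_j(\alpha_j+\beta_j)=\mu$, and both are with probability $\gamma_j$. Each of the outcomes $(T(u_i),T(v_i))=(1,2)$ and $(2,1)$ has probability $p_j(\mu-\gamma_j)=x\mu$. This proves the first claim.

Neither $\mu$ nor $x\mu$ depends on $j$. The two distributions of $(Y(u_i),Y(v_i))$ therefore differ only on the four outcomes in $\{1,\infty\}^2$. On each of them the absolute difference is
$$
\rho^2(\gamma_1-\gamma_0)=\frac{\rho^2x\varepsilon}{2p_1}\le\frac{\rho^2\varepsilon}{2}.
$$
Each of the four outcomes can arise from the infection times $(1,1)$. Since $\rho\le1/2$, it has probability at least $\rho^2\gamma_0=\rho^2(p_0-x)/2$ in both processes. By (2), the divergence per pair is at most $2\varepsilon^2\rho^2/(p_0-x)$.

With probability $1-\rho$, independently of the pairs, the seed is unreported. The labels of the $\ell$ pairs are then all the information available, and (1) gives the second claim. ∎

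In this construction, the effective size is at least $(xp_0)^2\ell/12$, except with probability $e^{-xp_0\ell/8}$. For fixed $p_0$, small $\varepsilon\rho$ and large $\ell$, this exception is negligible compared with the lower bound. Hence the exponent of Theorem 1 is optimal up to a constant factor. In particular, with $o(\sqrt\ell)$ expected reports, every classifier is asymptotically no better than guessing.

Two variations follow directly. Using the seed distribution $(\pi_0+\pi_1)/2$ for both classes costs at most a factor of two in the second claim. If many seeds are allowed, we can delete the exponentially many vertices $z_A$ and declare the vertices infected in step $1$ to be seeds. The bound then holds on a perfect matching, where all edges are solitary.

### 5.2 Simultaneous Contacts

Theorem 1 tolerates simultaneous contacts, but it does not count the resulting infections toward $N$. This is unavoidable.

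**Proposition 3.** *Let $0<p_0<1$ and $p_1=1-(1-p_0)^2$. For every $\ell\ge1$, there are a temporal graph with at most two edges per time step and seed sets $S_0,S_1$ of size at most two with the following property. The SI processes $(p_0,S_0)$ and $(p_1,S_1)$ both infect $\mathrm{Bin}(\ell,p_1)$ further vertices, and the two error probabilities of any classifier sum to at least $1-\rho$.*

*Proof.* For $i=1,\dots,\ell$, join a vertex $v_i$ to two vertices $z,z'$ at time $i$. Let $S_0=\{z,z'\}$ and $S_1=\{z\}$. In the second process, $z'$ is never infected, because $v_i$ has no edge after step $i$. In both processes, each $v_i$ is infected in step $i$ independently with probability $p_1$. The labels can thus be coupled to agree unless $z'$ is marked. ∎

## 6 Directed Temporal Graphs

In messaging networks, an edge $(u,v,t)$ transmits only from its tail $u$ to its head $v$. Solitary edges are defined as before. An exposure is now a solitary edge whose tail is infected before its step and whose head is not. The rest of Section 2.1 is unchanged. Identity (3) is no longer available, and we show that this costs exactly one factor $\rho$ in the exponent.

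### 6.1 Upper Bound

Color each vertex red or blue, independently and uniformly. A vertex $u$ is *known* in step $t$ if there is a red reported case $w$ with $T(w)<t$ such that either $u=w$, or $w$ is a transmission with infector $u$. The *probe* of a blue vertex $v$ is the first solitary edge into $v$ whose tail is known in its step, if there is one.

Let $Q$ be the number of probes. Let $\widehat X$ be the number of probes whose head is a reported case infected in the step of the probe. Let $\widehat W$ be the number of probes whose head is a reported case infected earlier. One chronological pass computes
$$
\widetilde p=\frac{\widehat X}{\rho Q-\widehat W}.
$$

**Theorem 3.** *For every directed temporal graph, every process as above, and all $0<\varepsilon\le1$ and $k>0$,*
$$
\Pr\big[N^2/M\ge k\ \text{ and }\ \widetilde p\text{ is not }\varepsilon\text{-accurate}\big]\le7\exp(-c\,\varepsilon^2\rho^3k).
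$$

*Proof.* Put $\eta=\varepsilon/500$ and $L=\eta^2\rho^3k$. We work on the event $N^2/M\ge k$, on which $L\le\eta^2\rho^3N^2/M\le\eta^2\rho^3N$. In this proof, $D$ denotes the number of probes that are exposures, and $X$ the number of these with coin $1$. Known vertices are infected, so the other $W=Q-D$ probes have previously infected heads. The heads are distinct, so $W\le M$.

We first bound $D$, conditionally on the outbreak. For a transmission $v$ with infector $u$, let $w(v)$ be the preceding transmission with infector $u$. If there is none, let $w(v)=u$. Then $T(w(v))<T(v)$, and each vertex equals $w(v)$ for at most two vertices $v$. The $N$ pairs $\{v,w(v)\}$ thus form a forest of maximum degree at most three, which contains a matching of size at least $N/3$.

Suppose that $v$ is blue and that $w(v)$ is red and reported. Then the infector of $v$ is known in step $T(v)$. Hence $v$ has a probe no later than this step, and the probe is an exposure. For the pairs of the matching, these events are independent and have probability $\rho/4$. Therefore $D\ge\rho N/24$, except with probability $e^{-\rho N/96}\le e^{-L}$.

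Next, without conditioning on the outbreak, reveal the colors and marks first and apply Lemma 1 to the coins with $\lambda=\eta$. This gives
$$
|X-pD|\le\eta D+\eta\rho^3N\le25\eta D .
$$

Finally, condition on the outbreak, the colors and the marks of the red vertices. This fixes the probes, and the marks of their heads remain independent. Lemma 1 with $\lambda=\eta$ and with $\lambda=\eta\rho N/M$, respectively, gives
$$
|\widehat X-\rho X|\le\eta\rho D+\eta\rho^3N\le25\eta\rho D,\qquad
|\widehat W-\rho W|\le2\eta\rho^2N\le48\eta\rho D .
$$
The exceptions have total probability at most $7e^{-L}$. Outside them, the denominator of $\widetilde p$ is positive and $|\widetilde p-p|\le98\eta/(1-48\eta)<\varepsilon$. ∎

### 6.2 Lower Bound

In a directed graph, an infected vertex can receive many contacts without passing anything on. We use such vertices to hide the failed exposures.

**Theorem 4.** *Let $0<p_0<p_1\le1$, $\varepsilon=p_1-p_0$ and $\rho\le1/4$, and let $\ell\ge1/\rho$ be an integer. There are a directed temporal graph with distinct time stamps and distributions $\pi_0,\pi_1$ of seed sets with the following properties.*

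1. *In the SI process with parameter $p_j$ and seeds drawn from $\pi_j$, we have $M\le2\ell$ and $N\sim\mathrm{Bin}(\ell,p_0/4)$.*
2. *The two error probabilities of any classifier for these processes sum to at least*
$$
\psi\big(64\,\varepsilon^2\rho^3\ell/p_1^2\big)-2e^{-\rho\ell/2}.
$$

*Proof.* Write $[\ell]=\{1,\dots,\ell\}$. Put $h=\lceil3\rho\ell\rceil$, $\kappa=h/\ell\le4\rho$ and $\alpha_j=p_0/(4p_j)\le1/4$.

*Construction.* The graph has *receivers* $w\in[\ell]$ and *senders* $(i,A)$ for $i\in[\ell]$ and $A\subseteq[\ell]$. The sender $(i,A)$ has one edge to each $w\in A$, and the time stamps are distinct but otherwise arbitrary. Under $\pi_j$, each receiver independently draws a set $B_w\subseteq[\ell]$ and its status as follows.

| Probability | Set $B_w$ | $w$ is a seed |
|---|---|---|
| $1/4$ | each $i$ independently with probability $1/(2h)$ | yes |
| $1/4-\alpha_j$ | a uniform singleton | yes |
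| $\alpha_j$ | a uniform singleton | no |
| $\alpha_j$ | empty | yes |
| $1/2-\alpha_j$ | empty | no |

The seeds among the senders are the $\ell$ vertices $(i,A_i)$ with $A_i=\{w:i\in B_w\}$. Only receivers from the third row are exposed, each exactly once. Since $\alpha_jp_j=p_0/4$, the first claim follows.

*Reduction to one receiver.* Let $Z_w=0$ if $w$ is a reported seed, $Z_w=i$ if $w$ is reported and was infected by $(i,A_i)$, and $Z_w=\infty$ otherwise. The pairs $(Z_w,B_w)$ are independent. In both processes,
$$
\Pr[Z_w=0]=\rho/2,\qquad\Pr[Z_w=i]=\rho p_0/(4\ell)\quad\text{for }i\in[\ell].
$$
Let $Z$ consist of all $Z_w$ and the marks of the sender seeds, indexed by $i$. Its distribution does not depend on $j$.

Let $J_0$ be the set of indices $i$ such that $(i,A_i)$ is marked or some $Z_w$ equals $i$. The labels are determined by $Z$ and the sets $A_i$ with $i\in J_0$. The size of $J_0$ is at most a sum of independent Bernoulli variables with total mean at most $5\rho\ell/4$. Therefore
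$$
\Pr[|J_0|>h]\le2^{-3\rho\ell}e^{5\rho\ell/4}\le e^{-\rho\ell/2}.
$$
Choose a set $J\subseteq[\ell]$ of size $h$ as a function of $Z$, such that $J\supseteq J_0$ whenever $|J_0|\le h$. Except with probability $e^{-\rho\ell/2}$ in each process, the labels can be reconstructed from
$$
O=\big(Z,(B_w\cap J)_{w\in[\ell]}\big).
$$
By (1), it suffices to bound the divergence between the two distributions of $O$ by $64\varepsilon^2\rho^3\ell/p_1^2$.

Given $Z$, the sets $B_w$ are independent, and the distribution of $B_w$ depends only on $Z_w$ and $j$. If $Z_w\in[\ell]$, then $B_w=\{Z_w\}$ in both processes. Otherwise its distribution is invariant under permutations of $[\ell]$. By the chain rule, the divergence for $O$ is thus $\ell$ times the divergence for $(Z_w,|B_w\cap J|)$, where $w$ and the $h$-element set $J$ are now fixed.

*One receiver.* The outcomes with $Z_w\in[\ell]$ or $|B_w\cap J|\ge2$ have the same probability in both processes. Using that $\alpha_jp_j$ does not depend on $j$, we read off the other four probabilities from the table. Up to terms that do not depend on $j$, they are
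$$
\begin{array}{c|cc}
 & |B_w\cap J|=0 & |B_w\cap J|=1\\ \hline
Z_w=0 & \rho\kappa\alpha_j & -\rho\kappa\alpha_j\\
Z_w=\infty & -\rho\kappa\alpha_j & \rho\kappa\alpha_j
\end{array}
$$
A $\mathrm{Bin}(h,1/(2h))$ variable takes each of the values $0$ and $1$ with probability at least $1/4$. The receivers of the first type alone therefore give each of these four outcomes probability at least $\rho/16$. Since $\alpha_0-\alpha_1=\varepsilon/(4p_1)$, inequality (2) bounds the divergence for one receiver by
$$
4\cdot\frac{16}{\rho}\Big(\frac{\rho\kappa\varepsilon}{4p_1}\Big)^2\le\frac{64\,\varepsilon^2\rho^3}{p_1^2}.
$$
This proves the second claim. ∎

The effective size is again $\Theta(\ell)$, except with probability exponentially small in $\ell$. For fixed $p_0$, small $\varepsilon\rho$ and large $\rho\ell$, Theorem 4 therefore matches the exponent of Theorem 3. Together, the two theorems give the second row of Table 1.

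## 7 Conclusion

We determined how under-reporting limits the classification of SI processes by their infection probability. On undirected temporal graphs, three counts along swap walks attain the optimal worst-case rate, and the number of reports needed is the square root of the outbreak size. Directed contacts raise this exponent from $1/2$ to $2/3$, and simultaneous contacts can make the task impossible.

The results assume independent reporting and exact infection times for reported cases. Our constants are too large to give guarantees at the size of the benchmarks in [15], and we have not evaluated the kernel experimentally. One special case remains open. The lower bound of Section 5.1 uses either a single seed with simultaneous contacts in the first step, or many seeds without simultaneous contacts. For a single seed on a graph whose edges are all solitary, Theorem 1 applies, but we do not know whether fewer reports suffice.
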